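# On the Optimality of Hyperparameter Estimators for Kernel-based Regularization Methods under Arbitrary Inputs and Model Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Chen and Ljung showed that Stein's unbiased risk estimators (SURE) of the hyperparameter are asymptotically optimal, while the empirical Bayes (EB) estimator is not. Their theorem and its later refinements assume a fixed model order and a positive definite limit of $\Phi^T\Phi/N$, where $\Phi$ is the regression matrix and $N$ the data length. We remove both assumptions for the stable spline and tuned-correlated kernels, and for the untruncated diagonal correlated kernel. Let $r^*$ be the smallest output mean square error in the kernel family, $\sigma^2$ the noise variance and $\tau$ the longest time constant allowed for the kernel. We prove that the root mean square error of the SURE-tuned model is at most $\sqrt{r^*}+C\sigma\sqrt{\log(\tau(2+r^*/\sigma^2))}$. The constant does not depend on the input, the system, the data length, the model order or the range of the scale hyperparameter. Consequently, SURE is asymptotically optimal for every exponentially stable system with an infinite impulse response, even under band-limited excitation. The bound relies on the convolution structure and is false for general regression matrices. We also show that EB can lose a factor of order $\log N$ on a fixed system.

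## 1 Introduction

Kernel-based regularization estimates an impulse response by fitting a model of high order under a quadratic penalty (Pillonetto and De Nicolao, 2010; Chen et al., 2012). The user chooses a family of kernels, and the data then select a hyperparameter within that family. This paper concerns the second step.

Following Pillonetto and Chiuso (2015), Mu et al. (2018) proved that the EB estimator and two SUREs have the same limits as their Oracle counterparts, and bounded the convergence rates. Later work obtained limit distributions (Ju et al., 2022, 2023), covered cross-validation (Mu and Chen, 2024), and interpolated between EB and SURE (Zhang et al., 2024). Ju et al. (2025) computed the second order effect of tuning on the mean square error (MSE); see also Chen and Zheng (2026). In this theory the order $n$ is fixed and $\Phi^T\Phi/N$ has a positive definite limit. All positive definite kernels then give the same MSE to first order. The situations in which regularization has a first order effect, namely high orders and poor excitation, are not covered.

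In statistics, Li (1986) and Kneip (1994) established the optimality of SURE for ridge regression and ordered smoothers. Their results apply when only the scale of the kernel is tuned. When the decay rate is also tuned, the smoothers no longer commute. For unions of ridge families, Arlot and Bach (2009) obtain a remainder of order $\log N$, and Bellec and Yang (2019) obtain, by aggregation, a remainder logarithmic in the number of families. Barnhard (2026) treats compact continuous families under envelope conditions. For impulse responses a remainder of order $\log N$ is too large, because the Oracle MSE itself may be $O(\log N)$.

We therefore ask three questions.

1. How far is the error of the tuned model from that of the Oracle, for a given input, order and data length?
2. For which systems and inputs is SURE asymptotically optimal when the order is unrestricted?
3. Can the suboptimality of EB be a first order effect?

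Theorem 1 answers the first question with a bound that is uniform over all inputs, systems, orders and data lengths. Its proof filters the data with a linear prediction polynomial of the input. After filtering, all smoothers with MSE at most $m\sigma^2$ are approximated by a single rational function of the hyperparameter whose degree is polynomial in $m$. Theorem 2 answers the second question, and is an analogue of the efficiency theorem of Shibata (1980) for order selection. Proposition 2 answers the third question affirmatively.

Sections 2 and 3 introduce the model and the estimators. Sections 4 and 5 treat finite and infinite data, and Section 6 concludes. The proofs are in Appendix A and the technical lemmas in Appendix B.

## 2 Regularized Least Squares Estimation of FIR Models

Consider the system
$$y(t)=\sum_{k\ge1}g_k^0u(t-k)+v(t),\qquad t=1,\dots,N,$$
with a known deterministic input and $u(t)=0$ for $t<0$. Let $Z$ be the $N\times N$ down-shift matrix, $\phi_1=[u(0),\dots,u(N-1)]^T$ and $\phi_k=Z^{k-1}\phi_1$. In vector form,
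$$Y=\mu+V,\qquad \mu=\sum_{k\geq1} g_k^0\phi_k .$$
The finite impulse response (FIR) model of order $n$ has the regression matrix
$$\Phi=[\phi_1,\ Z\phi_1,\ \dots,\ Z^{n-1}\phi_1].\tag{1}$$
We write $\theta_0=[g_1^0,\dots,g_n^0]^T$. We assume neither that $\mu=\Phi\theta_0$ nor that $\Phi$ has full rank.

**Assumption 1.** The $v(t)$ are independent, have mean zero and known variance $\sigma^2$, and satisfy $E\exp(v(t)^2/(v_0\sigma)^2)\le2$ for a constant $v_0$.

The letter $C$ denotes constants depending only on $v_0$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_W^2=z^TWz$.

For a kernel matrix $P=P(\eta)\succeq0$, put $Q=\Phi P\Phi^T+\sigma^2I$. The regularized estimator and its hat matrix are
$$\hat\theta^{\rm R}(\eta)=P\Phi^TQ^{-1}Y,\qquad H(\eta)=\Phi P\Phi^TQ^{-1}.$$
The output error and the impulse response error are
$$\ell_y(\eta)=\|\Phi\hat\theta^{\rm R}(\eta)-\mu\|^2,\qquad \ell_g(\eta)=\|\hat\theta^{\rm R}(\eta)-\theta_*\|^2 .$$
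Here $\theta_*=(\Phi^T\Phi)^{-1}\Phi^T\mu$, which equals $\theta_0$ when $\mu=\Phi\theta_0$. Every statement with subscript $g$ presupposes that $\Phi$ has full column rank.

The two MSEs are $r_y(\eta)=E\ell_y(\eta)$ and $r_g(\eta)=E\ell_g(\eta)$. In the notation of Mu et al. (2018) they are ${\rm MSEy}-N\sigma^2$ and ${\rm MSEg}$. With $W_y=I$ and $W_g=\Phi(\Phi^T\Phi)^{-2}\Phi^T$, we have $\ell_i=\|HY-\mu\|^2_{W_i}$ for $i\in\{y,g\}$.

## 3 Kernel Matrices and Hyperparameter Estimation

### 3.1 Parameterization of the kernel matrix

The stable spline (SS), tuned-correlated (TC) and diagonal correlated (DC) kernels are
$$\begin{aligned}
{\rm SS}:&\quad P_{kl}=c\big(\alpha^{k+l+\max(k,l)}/2-\alpha^{3\max(k,l)}/6\big),\\
{\rm TC}:&\quad P_{kl}=c\,\alpha^{\max(k,l)},\\
{\rm DC}:&\quad P_{kl}=c\,\alpha^{(k+l)/2}\rho^{|k-l|}.
\end{aligned}$$

**Assumption 2.** The kernel is SS or TC with any order $n$, or DC with $n\ge N$. For some $\tau\ge2$, the feasible set $\Omega$ of $\eta$ is a compact subset of
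$$\{c\ge0,\ \ 0\le\alpha\le1-1/\tau,\ \ |\rho|\le1-1/\tau\}.$$

Since $\phi_k=0$ for $k>N$, the condition $n\ge N$ means that the impulse response is not truncated. Compactness serves only to ensure that minimizers exist. They may lie on the boundary of $\Omega$.

### 3.2 Hyperparameter estimation

The estimators $\hat\eta_{{\rm S}y}$, $\hat\eta_{{\rm S}g}$ and $\hat\eta_{\rm EB}$ are measurable minimizers over $\Omega$ of
$$\begin{aligned}
\mathscr F_{{\rm S}i}&=\|Y-HY\|_{W_i}^2+2\sigma^2{\rm Tr}(W_iH)-\sigma^2{\rm Tr}\,W_i,\qquad i\in\{y,g\},\\
\mathscr F_{\rm EB}&=Y^TQ^{-1}Y+\log\det Q .
\end{aligned}$$
Their Oracle counterparts minimize the expected criteria. These are $r_y$, $r_g$ and, up to a constant,
$$K(\eta)=\mu^T(I-H)\mu/\sigma^2-{\rm Tr}\,H-\log\det(I-H).$$
The three minima are denoted by $r_y^*$, $r_g^*$ and $K^*$. The error actually incurred by a tuned model is $\ell_i(\hat\eta)$. Its mean differs in general from that of $r_i(\hat\eta)$, because tuning and fitting use the same data.

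## 4 Optimality of Hyperparameter Estimators: Finite Data Case

### 4.1 Oracle inequalities

Put $s_y^2=\sigma^2$ and $\kappa_y=1$. Put $s_g^2=\sigma^2/\lambda_{\min}(\Phi^T\Phi)$, and let $\kappa_g$ be the condition number of $\Phi^T\Phi$. Define
$$L_i=\log\big(\tau\kappa_i(2+r_i^*/s_i^2)\big),\qquad L_{\rm B}=\log\big(\tau(2+K^*)\big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For every input, every $\mu\in\mathbb R^N$ and every $x\ge1$, the following hold with probability at least $1-e^{-x}$.

(a) For $i\in\{y,g\}$, each of
$$\sqrt{\ell_i(\hat\eta_{{\rm S}i})},\qquad\sqrt{r_i(\hat\eta_{{\rm S}i})},\qquad\min_{\eta\in\Omega}\sqrt{\ell_i(\eta)}$$
differs from $\sqrt{r_i^*}$ by at most $Cs_i\sqrt{L_i+x}$.

(b) $\sqrt{K(\hat\eta_{\rm EB})}\le\sqrt{K^*}+C\sqrt{L_{\rm B}+x}$.

In particular,
$$\big|E\ell_i(\hat\eta_{{\rm S}i})-r_i^*\big|\le Cs_i\sqrt{r_i^*L_i}+Cs_i^2L_i.\tag{2}$$

**Remark 1.** For $i=y$, the right side of (2) involves only $r_y^*$, $\sigma$ and $\tau$. If $c$ alone is tuned and the noise is Gaussian, Kneip (1994) gives the upper bound with $L_y$ replaced by $1$. Thus tuning the shape of the kernel costs at most a logarithm of $\tau$ and of the Oracle MSE.

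**Remark 2.** Since $\mu$ is arbitrary, Theorem 1 allows undermodelling and nonzero initial conditions in the true system. Only the matrix $\Phi$ used for fitting must have the form (1).

**Remark 3.** For an arbitrary matrix $\Phi$ and any of the three kernels, including DC with $n<N$, the proof gives the same inequalities with $\log(2n)$ in place of $L_i$ and $L_{\rm B}$.

### 4.2 Necessity of the assumptions

Neither the structure (1) nor the dependence on $\tau$ can be dropped, whatever estimator is used.

**Proposition 1.** Consider the TC kernel and Gaussian noise. In each case below there are a set $\Omega$ as in Assumption 2 and finitely many vectors $\mu=\Phi\theta_0$, each with $r_y^*\le2\sigma^2$, such that every estimator $\hat\mu(Y)$ satisfies the stated bound for at least one of them.

(a) For $\tau=2$, all large $n$, and some $n\times n$ matrix $\Phi$ not of the form (1),
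$$E\|\hat\mu-\mu\|^2\ge\tfrac15\sigma^2\log n.$$

(b) For arbitrarily large $\tau$ and some $\Phi$ of the form (1),
$$E\|\hat\mu-\mu\|^2\ge\tfrac15\sigma^2\log\log\tau.$$

## 5 Optimality of Hyperparameter Estimators: Infinite Data Case

In this section $N\to\infty$, while $\sigma$, $v_0$ and $\tau$ are fixed.

### 5.1 Unrestricted model order

The order $n$ and the set $\Omega$ may vary with $N$. Some statements use the condition
$$a_1NI\preceq\Phi^T\Phi\preceq a_2NI\quad\text{for large }N,\tag{3}$$
where $a_1,a_2>0$ are constants.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) For any sequence of inputs and systems with $r_y^*\to\infty$,
$$\frac{E\ell_y(\hat\eta_{{\rm S}y})}{r_y^*}\to1,\qquad\text{and}\qquad\frac{\ell_y(\hat\eta_{{\rm S}y})}{\min_\Omega\ell_y}\to1\ \text{ in probability}.$$

(b) Fix an exponentially stable system that is not FIR. Suppose that $\phi_k^T\phi_l/N\to\int e^{\mathrm i(k-l)\omega}d\nu(\omega)$ for all $k,l$, where the spectral measure $\nu$ has infinite support. Then $r_y^*\to\infty$, and hence (a) applies, for every choice of $n$ and $\Omega$.

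(c) Fix a stable rational system that is not FIR. Suppose that (3) holds, that $\liminf n/\log N>0$, and that $\|\mu-\Phi\theta_0\|\le\sigma$. Then
$$\frac{E\ell_i(\hat\eta_{{\rm S}i})}{r_i^*}=1+O\Big(\sqrt{\frac{\log\log N}{\log N}}\Big),\qquad i\in\{y,g\}.$$

Part (b) covers band-limited inputs and $n=N$. It imposes no condition on the conditioning of $\Phi^T\Phi$.

Theorem 1(b) shows that EB also follows its own Oracle, but that Oracle can have a poor MSE. For splines, the suboptimality of marginal likelihood tuning goes back to Wahba (1985). Here it takes the following form.

**Proposition 2.** Let Assumption 1 hold, and take the TC kernel with $\Omega=[0,1]\times[0,\bar\alpha]$, where $0<\bar\alpha<1$. Suppose that (3) holds and $n/\log N\to\infty$. There are a fixed exponentially stable system, a constant $a_3>0$ and a sequence of data lengths along which
$$r_y^*=O(\log N),\qquad E\ell_y(\hat\eta_{{\rm S}y})=O(\log N),\qquad E\ell_y(\hat\eta_{\rm EB})\ge a_3\log^2N .$$

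### 5.2 Fixed model order

We finally return to the setting of Mu et al. (2018), to show that the same deviation bound yields their conclusions for polynomial parameterizations. Let $n$, $\theta_0$ and a compact $\Omega\subset\mathbb R^p$ be fixed. Let $\mu=\Phi\theta_0$ and $\delta_N=\|\Phi^T\Phi/N-\Sigma\|\to0$, where $\Sigma\succ0$. Up to constant factors, their limit criteria are
$$\begin{aligned}
w_y&=\theta_0^TP^{-1}\Sigma^{-1}P^{-1}\theta_0-2{\rm Tr}(\Sigma^{-1}P^{-1}),\\
w_g&=\theta_0^TP^{-1}\Sigma^{-2}P^{-1}\theta_0-2{\rm Tr}(\Sigma^{-2}P^{-1}),\\
w_{\rm B}&=\theta_0^TP^{-1}\theta_0+\log\det P .
\end{aligned}$$

**Theorem 3.** Let Assumption 1 hold, and let $P(\eta)$ be polynomial in $\eta$ and positive definite on $\Omega$. Let $\hat\eta$ be any of the three estimators, $\eta^\circ$ its Oracle counterpart and $w$ its limit criterion. Then ${\rm dist}(\hat\eta,\arg\min w)\to0$ almost surely.

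Suppose further that $w$ has a unique minimizer $\eta^*$, which is interior and has a positive definite Hessian. Then there is a constant $C_1$ such that, for large $N$ and all $x\geq1$,
$$\Pr\big(\|\hat\eta-\eta^\circ\|>C_1x/\sqrt N\big)\le e^{-x}.$$
Moreover, $\|\eta^\circ-\eta^*\|$ is $O(\delta_N+1/N)$ for the SUREs and $O(1/N)$ for EB.

All three kernels are polynomial, with $\sqrt\alpha$ as the variable for DC. For the SUREs, Mu et al. (2018) bound $\|\hat\eta-\eta^\circ\|$ by $O_p(\max(\delta_N,N^{-1/2}))$. Theorem 3 shows that $\delta_N$ affects only the drift of the Oracle.

## 6 Conclusions

The main findings are as follows.

- SURE for output prediction satisfies an oracle inequality that is uniform over inputs, systems, model orders and data lengths.
- It is asymptotically optimal whenever the Oracle MSE diverges. This includes every exponentially stable non-FIR system whose input spectrum has infinite support.
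- EB can be worse than SURE by a factor of order $\log N$.

Our noise assumption is stronger than the white noise assumption of Mu et al. (2018). We have not determined whether the factor $\log(2+r_y^*/\sigma^2)$ is necessary, where the true dependence on $\tau$ lies between $\log\log\tau$ and $\log\tau$, or whether Theorem 1 holds for DC with $n<N$.

## Appendix A

This appendix proves the main results, using the lemmas of Appendix B. In both appendices we divide $Y$ and $\Phi$ by $\sigma$, so that $\sigma=1$, and write
$$G=\Phi P\Phi^T,\qquad B=I-H=(I+G)^{-1},\qquad b=B\mu .$$
Then $r_y=\|b\|^2+\|H\|_F^2$. For $f=(a,A)\in\mathbb V=\mathbb R^N\times\mathbb R^{N\times N}$, put
$$|f|^2=\|a\|^2+\|A\|_F^2,\qquad \Xi(f)=a^TV+V^TAV-{\rm Tr}\,A .$$
A map is *rational of degree at most $D$* if it is a polynomial map divided by a scalar polynomial, both of degree at most $D$.

### A.1 Proof of Theorem 1

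Let $W$ be $W_y$ or $W_g$, scaled to have norm one, and drop the subscript $i$. For $i=g$, replace $\mu$ by its projection onto the range of $\Phi$. This changes none of $\mathscr F_{{\rm S}g}$, $\ell_g$ and $r_g$. In both cases
$$r=\|b\|_W^2+{\rm Tr}(HWH),\qquad r_y\le\kappa r .$$
Since $-\log(1-h)-h\ge h^2/2$ on $[0,1)$, we also have $K\ge\|b\|^2+\|H\|_F^2/2\ge r_y/2$.

Define three maps, each of degree at most two in $(b,H)$:
$$\begin{aligned}
\Gamma_1&=\big(2(I-H)Wb,\ HWH-WH-HW\big),\\
\Gamma_2&=(-2HWb,\ HWH),\qquad \Gamma_3=(2b,\ -H).
\end{aligned}$$
Expanding the squares gives
$$\mathscr F_{\rm S}-r=\Xi(\Gamma_1)+\Xi(0,W),\qquad \ell-r=\Xi(\Gamma_2),\qquad\mathscr F_{\rm EB}-K=\Xi(\Gamma_3)+\|V\|^2.\tag{A.1}$$
Moreover, $|\Gamma_1|^2\le9r$, $|\Gamma_2|^2\le4r$ and $|\Gamma_3|^2\le4K$. The matrix parts have spectral norm at most one.

*Step 1: a uniform deviation bound.* Let $\Gamma$ be one of these maps. We claim that, with probability at least $1-e^{-x}$, for all $\eta\in\Omega$,
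$$|\Xi(\Gamma(\eta))|\le C\big(\sqrt{u_\eta}\,|\Gamma(\eta)|+u_\eta\big),\qquad u_\eta=x+\log\big(\tau(2+r_y(\eta))\big).\tag{A.2}$$

For $m\ge2$ and $j\ge0$, let $\Gamma_{m,j}$ be the composition of $\Gamma$ with the approximation in Lemma B4. It is rational of degree at most $(\tau m(j+1))^C$ in three variables. The map $\Gamma$ is $C\sqrt m$-Lipschitz on $\{\|b\|\le\sqrt m+1,\ \|H\|\le2\}$. Hence
$$|\Gamma_{m,j}-\Gamma|\le C2^{-j}\quad\text{on }\Omega_m=\{\eta\in\Omega:r_y(\eta)\le m/4\}.$$

Apply Lemma B1 to each difference $\Gamma_{m,j+1}-\Gamma_{m,j}$, with $x+2\log m+j+1$ in place of $x$. Apply it also to each $\Gamma_{m,0}$, with $x+2\log m+1$. The failure probabilities sum to at most $e^{-x}$. Outside these failures, telescoping gives, on $\Omega_m$ and with $u=x+\log(\tau m)$,
$$|\Xi(\Gamma)|\le C\big(\sqrt u\,(|\Gamma|+1)+u\big)+C\sum_{j\ge0}(u+j)2^{-j}.$$
Taking $m=\max(2,\lceil4r_y(\eta)\rceil)$ proves (A.2). After enlarging $C$, it holds simultaneously for the five maps that we need.

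*Step 2: the minimizers.* Put $h(z)^2=x+\log(\tau\kappa(2+z^2))$. By (A.1) and (A.2), with $z=\sqrt{r(\eta)}$, both $|\mathscr F_{\rm S}-\Xi(0,W)-z^2|$ and $|\ell-z^2|$ are at most $C(zh(z)+h(z)^2)$. Treating $z\ge h(z)$ and $z<h(z)$ separately, we get
$$\big|\sqrt{\ell(\eta)}-\sqrt{r(\eta)}\big|\le Ch\big(\sqrt{r(\eta)}\big)\quad\text{for all }\eta\in\Omega.\tag{A.3}$$

Let $z_*=\sqrt{r^*}$. For $\Delta\ge0$ we have $2+(z_*+\Delta)^2\le(2+z_*^2)(1+\Delta)^2$, and so
$$h(z_*+\Delta)^2\le h(z_*)^2+2\Delta.\tag{A.4}$$
Write $\hat z=\sqrt{r(\hat\eta_{\rm S})}=z_*+\Delta$. Since $\hat\eta_{\rm S}$ minimizes $\mathscr F_{\rm S}$,
$$\hat z\Delta\le\hat z^2-z_*^2\le C\big(\hat zh(\hat z)+h(\hat z)^2\big).$$
Together with $\Delta\le\hat z$, this gives $\Delta\le Ch(\hat z)$. By (A.4) and $h\geq1$, both $\Delta$ and $h(\hat z)$ are then at most $Ch(z_*)$.

This proves the assertion on $r(\hat\eta_{\rm S})$, and (A.3) gives the one on $\ell(\hat\eta_{\rm S})$. Furthermore, (A.3) and (A.4) imply $\sqrt{\ell(\eta)}\ge z_*-Ch(z_*)$ for all $\eta$, which completes (a).

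The same argument with $K$ and $\Gamma_3$ proves (b). Integrating the tail bound in (a) gives (2).

For Remark 3, the pair $(b,H)$ is itself rational of degree at most $Cn^2$, by (B.3). Lemma B1 then gives (A.2) directly, with $u_\eta=x+\log(2n)$. ∎

### A.2 Proof of Proposition 1

We use the standard testing argument for a sparse normal mean. Let $f_1,\dots,f_J$ be orthonormal and $A^2=\log J$. Suppose that there are $\mu_j$ and $\eta_j\in\Omega$ such that, uniformly in $j\le J$,
$$\|\mu_j/A-f_j\|+\|H(\eta_j)-f_jf_j^T\|_F=O(J^{-1/2}).\tag{A.5}$$
Then $r_y^*\le1+o(1)$ for each $\mu_j$.

For large $J$, the events $\{\|\hat\mu-\mu_j\|\le0.6A\}$ are disjoint. So one of them has probability at most $1/J$ under mean zero. Under mean $\mu_j$, the log-likelihood ratio against mean zero has law $\mathscr N(\|\mu_j\|^2/2,\|\mu_j\|^2)$. It exceeds $0.8\log J$ with probability $o(1)$. That event therefore has probability at most $J^{-0.2}+o(1)$ under $\mu_j$, and the risk there is at least $(0.36-o(1))\log J$. It remains to arrange (A.5).

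(a) Let $J=n-1$, $f_j=e_j$ and $\mu_j=Ae_j$. In the notation of (B.1), define $\Phi$ by $\Phi\mathbf 1_k=n^{-(n-k)^2}e_k$. Then $G={\rm diag}(D_kn^{-2(n-k)^2})$. Take $\alpha=n^{-4(n-j)}$, and choose $c$ so that $G_{jj}=n$. Then $G_{kk}\le2n^{1-2(k-j)^2}$ for all $k$, and (A.5) follows.

(b) Let $N=n=2J^{6J}$ and $\tau=J^{6J+2}$, so that $\log\log\tau\sim\log J$. Let $f_i$ be the normalized indicator of $(J^{6i},2J^{6i}]$. Put $w=\sum_{i\le J}J^if_i$ and $\phi_1=(I-Z)w$.

Fix $j$ and let $\alpha=1-J^{-6j-2}$. Let $k$ be a random positive integer with $\Pr(k\ge i)=\alpha^{i-1}$, and put
$$X=J^{-j}(\phi_1+\dots+\phi_k)=J^{-j}(I-Z^k)w .$$
Then $G=c\alpha J^{2j}E[XX^T]$. Also, $\mu_j=A\,E[X]$ is the output of the system $g_i^0=AJ^{-j}\alpha^{i-1}$.

Write $X=f_j-Z^kf_j+R$. We use $\|(I-Z^k)f_i\|\le2$ for $i<j$, and $\|(I-Z^k)f_i\|^2\le2kJ^{-6i}$ for $i>j$. Since $Ek=J^{6j+2}$, these give $(E\|R\|^2)^{1/2}=O(1/J)$.

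The second moment matrix of $Z^kf_j$ has trace at most one. By Young's convolution inequality, its spectral norm is at most $(1-\alpha)\|f_j\|_1^2=J^{-2}$. Hence its Frobenius norm and $\|E Z^kf_j\|$ are at most $1/J$. It follows that
$$\|E[X]-f_j\|+\|E[XX^T]-f_jf_j^T\|_F=O(1/J).$$
Choose $c$ with $c\alpha J^{2j}=\sqrt J$. The map $G\mapsto H$ is 1-Lipschitz in Frobenius norm on positive semidefinite matrices, so (A.5) holds. ∎

### A.3 Proof of Theorem 2

Part (a) follows directly from Theorem 1.

For the other parts, let $\bar\theta=E\hat\theta^{\rm R}=P\Phi^Tb$, so that $\Phi\bar\theta=H\mu=\mu-b$. For every vector $d$, the Cauchy–Schwarz inequality and $Gb=H\mu$ give
$$(d^T\bar\theta)^2\le(d^TPd)\,b^TGb\le(d^TPd)\min\big(\|b\|\|\mu\|,\ K\big).\tag{A.6}$$

(b) Suppose that $r_y(\eta_N)\le m/4$ along a subsequence, for a fixed $m\geq2$. Since $\|\phi_k\|\le\|\phi_1\|=O(\sqrt N)$, dominated convergence shows that the Gram matrix of $\phi_1,\dots,\phi_{m+1},\mu$, divided by $N$, converges. Its limit is the Gram matrix of $z,\dots,z^{m+1},\sum_kg_k^0z^k$ in $L^2(\nu)$, where $z=e^{\mathrm i\omega}$.

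A nontrivial combination of these functions is analytic beyond the unit circle. It is not identically zero, because the system is not FIR. It therefore has finitely many zeros on the circle, and the limit matrix is positive definite. In particular, the distance from $\mu$ to ${\rm span}(\phi_1,\dots,\phi_m)$ is of exact order $\sqrt N$.

If $n\le m$, this distance is at most $\|b\|=O(1)$, a contradiction. If $n>m$, then (B.4) gives $c\beta^{m+1}=O(1/N)$. By (A.6) and Lemma B2(i), uniformly in $k>m$,
$$\bar\theta_k^2\le c\beta^k\|b\|\|\mu\|=O(N^{-1/2})\,\beta^{k-m-1}.$$
The distance is thus at most $\|b\|+\sum_{k>m}|\bar\theta_k|\|\phi_k\|=O(N^{1/4})$, again a contradiction.

(c) We first show that $\liminf r_y^*/\log N>0$. Take the Oracle hyperparameter and $m=\max(2,\lceil4r_y^*\rceil)$. We may assume that $r_y^*\le\log N$ and $n>m$.

By (3) and (B.4), $c\beta^{m+1}=O(1/N)$. Then (A.6) gives $\bar\theta_k^2=O(\sqrt{\log N/N})$ for $k>m$. Also, $\|\bar\theta-\theta_0\|\le(\|b\|+1)/\sqrt{a_1N}$. Hence, for large $N$,
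$$|g_k^0|\le N^{-1/5}\qquad(m<k\le n).$$

From some index $k_0$ on, $g^0$ obeys a linear recurrence of some order $q$, with an invertible companion matrix and a nonzero state. So there are $a>0$ and $\lambda\in(0,1)$ with $\max_{k\le j<k+q}|g_j^0|\ge a\lambda^k$ for $k\ge k_0$. Take $k=\max(m+1,k_0)$. Then either $k+q>n$ or $a\lambda^k\le N^{-1/5}$. In both cases $m$ is at least a constant multiple of $\log N$.

Finally, $r_g^*\ge(r_y^*-1)/(a_2N)$, $s_g^2\le1/(a_1N)$ and $\kappa_g\le a_2/a_1$. Both claims now follow from (2). ∎

### A.4 Proof of Proposition 2

Let $A=1/(10\log(1/\bar\alpha))$. For a sequence $N_j$ chosen below, put
$$m_j=\lceil A\log N_j\rceil,\qquad T_j=\frac{m_j\log N_j}{40},\qquad\gamma_j^2=\frac{T_j}{a_2N_j}.$$
Let $g_1^0=1$ and $g^0_{m_j}=\gamma_j$, and let all other coefficients vanish. This impulse response decays exponentially.

At stage $j$, let $\theta'$ collect the coefficients at lags $1,m_1,\dots,m_{j-1}$. By (B.1), $\theta'^TP^{-1}\theta'$ does not depend on $n$ once $n$ exceeds these lags. Choose $N_j$ so large that $m_j>\max(2,N_{j-1}+1)$, and that $\theta'^TP^{-1}\theta'\le\log N_j$ at both $\eta=(1,\bar\alpha)$ and $\eta=(1,\bar\alpha/j)$.

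Take $N=N_j$ with $j$ large, and drop the index. Then $m<n$, $\theta_0=\theta'+\gamma e_m$ and $\mu=\Phi\theta_0$. Moreover, $\mu^TB\mu=\theta_0^TS^{-1}\theta_0$, where $S=P+(\Phi^T\Phi)^{-1}$.

*The Oracle and SURE.* At $\eta=(1,\bar\alpha)$ we have $\bar\alpha^m\ge\bar\alpha N^{-0.1}$. Therefore
$$\|b\|^2\le\theta_0^TP^{-1}\theta_0=O(\log N),\qquad\|H\|_F^2\le{\rm Tr}\,H\le\sum_k\min(1,a_2N\bar\alpha^k)=O(\log N).$$
This and (2) prove the first two claims.

*The EB estimator.* At $\eta=(1,\bar\alpha/j)$, Hadamard's inequality gives
$$K\le2\log N+2T+\sum_k\log\big(1+a_2N(\bar\alpha/j)^k\big)=2T+o(\log^2N)\le3T .$$
By Theorem 1, with probability at least $1-e^{-1}$, both $K(\hat\eta_{\rm EB})\le6T$ and (A.3) hold.

Consider any $\eta$ with $K(\eta)\le6T$. With $d_k$ and $D_k$ as in (B.1),
$$1=(d_1^T\theta_0)^2\le6T\,d_1^TSd_1\le6T\big(D_1+2/(a_1N)\big).$$
Hence $D_1\ge N^{-0.1}$.

Suppose that $D_m\ge N^{-1.1}$. Since $\log D_k$ is affine in $k$, we get $ND_k\ge N^{0.4}$ for $k\le(m+1)/2$. By (B.1) and (3), at least $m/2$ eigenvalues of $G$ are then at least $a_1N^{0.4}/4$. This gives $K\ge(8-o(1))T$, a contradiction.

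Thus $D_m<N^{-1.1}$, and (A.6) gives $d_m^T\bar\theta=o(\gamma)$. Since $d_m^T\theta_0=\gamma$,
$$r_y(\eta)\ge a_1N\|\bar\theta-\theta_0\|^2\ge a_1T/(3a_2).$$
As $T$ is of order $\log^2N$, (A.3) completes the proof. ∎

### A.5 Proof of Theorem 3

Put $\Sigma_N=\Phi^T\Phi/N$ and
$$S=P+\Sigma_N^{-1}/N,\qquad T=\Sigma_N^{-1/2}S^{-1}\Sigma_N^{-1/2},\qquad U=\Phi(\Phi^T\Phi)^{-1/2}.$$
Then $B=I-UU^T+UTU^T/N$ and $\mu=\sqrt N\,U\Sigma_N^{1/2}\theta_0$.

Let $e=0$ for $i=y$ and $e=1$ for $i=g$, and put $A=\Sigma_N^{-e}$. Up to terms independent of $\eta$, the functions $N^{1+e}r_i$ and $K$ equal, respectively,
$$\begin{aligned}
w_N&=\|T\Sigma_N^{1/2}\theta_0\|_A^2-2{\rm Tr}(AT)+{\rm Tr}(TAT)/N,\\
w_N&=\theta_0^TS^{-1}\theta_0+\log\det S+{\rm Tr}(T)/N .
\end{aligned}$$
These expressions are smooth in $(\eta,\Sigma_N,1/N)$ near $\Omega\times\{\Sigma\}\times\{0\}$. Hence $w_N\to w$ uniformly with two derivatives, at rate $O(\delta_N+1/N)$. For EB the rate is $O(1/N)$, because $w_{\rm B}$ does not involve $\Sigma$.

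Let $\Gamma$ be $N^{1+e}\Gamma_1$, formed with the unscaled $W_i$, or $\Gamma_3$ for EB. The formulas for $B$ and $\mu$ give
$$|\Gamma(\eta)-\Gamma(\eta^\circ)|=O(N^{-1/2})\|\eta-\eta^\circ\|$$
uniformly on $\Omega$. By (B.3), this difference is rational in $\eta$, with degree bounded independently of $N$. Lemma B1 and (A.1) therefore give, with probability at least $1-e^{-x}$,
$$w_N(\hat\eta)-w_N(\eta^\circ)\le C_2xN^{-1/2}\|\hat\eta-\eta^\circ\|,\tag{A.7}$$
where $C_2$ does not depend on $N$ or $x$. Taking $x=2\log N$ and applying the Borel–Cantelli lemma proves almost sure convergence.

Under the Hessian condition, for large $N$ the functions $w_N$ are uniformly strongly convex on a ball around $\eta^*$. Outside that ball they exceed their minima by a fixed amount. So $w_N(\eta)-w_N(\eta^\circ)\ge a\|\eta-\eta^\circ\|^2$ on $\Omega$ for some $a>0$, and (A.7) gives the tail bound. Strong convexity also gives $\|\eta^\circ-\eta^*\|=O(\|\nabla w_N(\eta^*)\|)$, which proves the last assertion. ∎

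## Appendix B

### B.1 Deviation bound for rational families

We use two published results.

- *Hanson–Wright inequality* (Rudelson and Vershynin, 2013), combined with the sub-Gaussian bound for linear forms. Under Assumption 1, for $f=(a,A)$ and $z\ge1$, we have $|\Xi(f)|\le C(\sqrt z\,|f|+z\|A\|)$ with probability at least $1-e^{-z}$.
- *Warren's theorem* (Warren, 1968). A list of $k\ge p$ real polynomials of degree at most $D$ in $p$ variables takes at most $(4eDk/p)^p$ sign vectors in $\{-1,1\}^k$.

Bounding complexity by counting sign patterns is a standard idea; see Goldberg and Jerrum (1995). Related covering bounds are given by Zhang and Kileel (2023).

**Lemma B1.** Let $f=(a,A)$ be a deterministic rational map from $\mathbb R^p$ to $\mathbb V$ of degree at most $D$, where $D\ge1$. Let $x\ge1$ and $u=x+p\log(2pD)$. With probability at least $1-e^{-x}$,
$$|\Xi(f(t))|\le C\big(\sqrt u\,|f(t)|+u\|A(t)\|\big)$$
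at every $t$ where the denominator is nonzero.

**Proof.** By homogeneity, we may take $f$ polynomial and consider only the unit vectors $f(t)/|f(t)|$.

Suppose that $m\geq2$ of them are $\epsilon$-separated, where $\epsilon\le1$. A Gaussian random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. So some $k=p+\lceil(2\pi/\epsilon)\log m\rceil$ hyperplanes separate all pairs. Warren's theorem gives, for $y=m^{1/p}$,
$$y\le(8\pi eD/\epsilon)(1+\log y)\le(16\pi eD/\epsilon)\sqrt y .$$
Thus $m\le(140D/\epsilon)^{2p}$.

Take nets of these unit vectors at the scales $\epsilon_j=2^{-j}/u$, $j\geq0$. Since $p\log u\le p\log p+u\le2u$, their log-cardinalities are at most $Cu(j+1)$. Apply the Hanson–Wright inequality, with $z$ a large multiple of $u(j+1)$, to the points of net $0$ and to all differences between points of nets $j$ and $j-1$. The total failure probability is at most $e^{-x}$.

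For a unit vector $(a,A)$ in the family, follow its nearest points in the successive nets. The first point has a matrix part of norm at most $\|A\|+1/u$, so it contributes at most $C(\sqrt u+u\|A\|+1)$. The $j$th link has length at most $3\epsilon_j$ and contributes at most $C(j+1)2^{-j}$. Summing proves the lemma. ∎

### B.2 Structure of the kernel matrices

Let $\mathbf 1_k=e_1+\dots+e_k$ and $d_k=e_k-e_{k+1}$, and let $\Pi_k$ project onto the first $k$ coordinates. For TC, put $D_k=c(1-\alpha)\alpha^k$ for $k<n$ and $D_n=c\alpha^n$. Then
$$P=\sum_{k=1}^nD_k\mathbf 1_k\mathbf 1_k^T,\qquad d_k^TPd_k=D_k\ \ (k<n),\qquad P\succeq\tfrac14c(1-\alpha)\alpha^k\,\Pi_k\ \ (k\le n).\tag{B.1}$$
The first identity is the known factorization of the TC kernel (Carli, 2014) and can be checked entrywise. The last bound holds because the triangular matrix of ones has an inverse of norm at most two.

Let $\beta=\alpha$ for TC and DC, and $\beta=\alpha^3$ for SS, so that $P_{k+1,l+1}=\beta P_{kl}$. Put
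$$t(\eta)=(c,\alpha,\alpha^n)\ \text{ for SS and TC},\qquad t(\eta)=(c,\sqrt\alpha,\rho)\ \text{ for DC}.$$
Treating $\alpha^n$ as a separate variable keeps the degrees below independent of $n$.

**Lemma B2.** Under Assumption 2 the following hold.

(i) For $k\le n$, $P_{kk}\le c\beta^k$ and $P\succeq C^{-1}\tau^{-3}c\beta^k\Pi_k$.

(ii) There are scalars $y_1,y_2,y_3$ with $|y_i|\le1-1/\tau$, and $N\times4$ matrices $U_1,U_2$, such that $F=\prod_i(I-y_iZ)$ satisfies
$$F(G-\beta ZGZ^T)F^T=U_1U_2^T .$$
All of $\beta$, $y_i$, $U_1$ and $U_2$ are polynomials of degree at most $C$ in $t(\eta)$.

**Proof.** (i) The diagonal bound is immediate, and the lower bound for TC is in (B.1). For DC, use $(\rho^{|k-l|})_{k,l}\succeq\frac{1-|\rho|}{1+|\rho|}I$.

For SS with $\alpha>0$, direct integration gives
$$z^TPz=c\int_0^1\Big(\sum_jz_j(\alpha^j-s)_+\Big)^2ds .$$
Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Put $h_j=(1-\alpha)\alpha^j$ and $f(s)=\sum_{j\le k}z_j\psi((s-\alpha^j)/h_j)$. The summands have disjoint supports, so $\int (f'')^2\le Ch_k^{-3}\|\Pi_kz\|^2$. Since $f$ vanishes near zero,
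$$\|\Pi_kz\|^2=\sum_jz_jf(\alpha^j)=\int_0^1f''(s)\sum_jz_j(\alpha^j-s)_+\,ds .$$
The Cauchy–Schwarz inequality gives the claim.

(ii) Extend the kernel formula to the index $n+1$. Then $\beta ZGZ^T=\sum_{k,l=2}^{n+1}P_{kl}\phi_k\phi_l^T$. With $\chi=\sum_{l=1}^nP_{1l}\phi_l$ and $\chi'=\sum_{l=2}^{n+1}P_{n+1,l}\phi_l$, we obtain
$$G-\beta ZGZ^T=\phi_1\chi^T+(\chi-P_{11}\phi_1)\phi_1^T-\phi_{n+1}\chi'^T-(\chi'-P_{n+1,n+1}\phi_{n+1})\phi_{n+1}^T .$$
We use the identity
$$(I-yZ)\sum_{l=1}^ny^{l-1}\phi_l=\phi_1-y^n\phi_{n+1}.\tag{B.2}$$

For SS and TC, $\chi$ and $\chi'$ are combinations of such sums and of their images under $Z$. The ratios $y$ belong to $\{1,\alpha,\alpha^2,\alpha^3\}$, and the coefficients are monomials of bounded degree in $t$. The sum with $y=1$ is a fixed vector. So the choice $y_i=\alpha^i$ makes $F\chi$ and $F\chi'$ polynomials of bounded degree.

For DC we have $\phi_{n+1}=0$, so the last two terms vanish. The vector $\chi$ is a geometric sum with ratio $\sqrt\alpha\rho$, and we take $y_1=\sqrt\alpha\rho$ and $y_2=y_3=0$. ∎

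### B.3 Rational approximation of the regularized estimator

The root location in the next lemma is the classical minimum phase property of linear prediction.

**Lemma B3.** Let $X=[\phi_1,\dots,\phi_{m+1}]$. There is a real monic polynomial $a$ of degree $m$, with all roots in the closed unit disc, such that
$$\|a(Z)\phi_1\|^2\le4^{m+1}\lambda_{\min}(X^TX).$$

**Proof.** Let $a_j$ minimize $\|a_j(Z)\phi_1\|$ over real monic polynomials of degree $j$, and call the minimum $\delta_j$. Since $\|Z\|\le1$, we have $\delta_{j+1}\le\delta_j$.

Suppose that $\delta_{j-1}>0$ and $a_j(z)=(z-\zeta)p(z)$. The complex vector $w=p(Z)\phi_1$ is nonzero and orthogonal to $a_j(Z)\phi_1$. Hence
$$\|w\|^2\ge\|Zw\|^2=\delta_j^2+|\zeta|^2\|w\|^2,$$
so $|\zeta|\le1$.

If $\delta_j$ first vanishes at some $j\le m$, take $a=z^{m-j}a_j$. Otherwise take $a=a_m$, and let $A$ have as columns the coefficient vectors of $a_j/\delta_j$ for $0\le j\le m$. Then $XA$ has orthonormal columns. The coefficient vector of $a_j$ has norm at most $2^j$, so
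$$1/\lambda_{\min}(X^TX)=\|A\|^2\le\sum_{j\le m}4^j/\delta_j^2\le4^{m+1}/\delta_m^2 .\qquad∎$$

The next lemma is the main step. Its second step uses the device behind low rank approximation of matrices with displacement structure; see Beckermann and Townsend (2017). Here the approximation must also depend on $\eta$ with low degree, and its error must not grow with $\|\mu\|$ or $\|G\|$.

**Lemma B4.** Let Assumption 2 hold, and let $m\ge2$ and $j\ge0$ be integers. There is a deterministic rational map $(\tilde b,\tilde H)$ of $t\in\mathbb R^3$, of degree at most $(\tau m(j+1))^C$, with the following property. For every $\eta\in\Omega$ with $r_y(\eta)\le m/4$, its denominator is nonzero at $t(\eta)$, and there
$$\|\tilde b-b\|+\|\tilde H-H\|_F\le2^{-j}/m .$$

**Proof.** If $n\le m$, take $(b,H)$ itself. Indeed, Cramer's rule applied to
$$H=\Phi P(I_n+\Phi^T\Phi P)^{-1}\Phi^T\tag{B.3}$$
shows that it is rational of degree at most $Cn^2$. Assume from now on that $n>m$.

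*Step 1: a filter that does not depend on $\eta$.* Since $\|H\|_F^2\le m/4$, at most $m$ eigenvalues of $G$ exceed one. By Lemma B2(i), $G\succeq C^{-1}\tau^{-3}c\beta^{m+1}XX^T$. Hence
$$c\beta^{m+1}\lambda_{\min}(X^TX)\le C\tau^3.\tag{B.4}$$
Take $a(z)=\prod_{i\le m}(z-\zeta_i)$ from Lemma B3. It depends only on the input and on $m$. With $\delta=\|a(Z)\phi_1\|$,
$$c\beta^{m+1}\delta^2\le C\tau^34^m.\tag{B.5}$$

*Step 2: a low rank decomposition.* Let $q\geq1$ be an integer, to be chosen later. Put $M=m+q$, $p(z)=z^qa(z)$ and $a^*(z)=\prod_i(1-\zeta_iz)$. The polynomial $a^*(\beta z)a^*(\beta w)-\beta^Mp(z)p(w)$ vanishes identically on substituting $\beta=1/(zw)$. Therefore
$$a^*(\beta z)a^*(\beta w)=\beta^Mp(z)p(w)+(1-\beta zw)\sum_{0\le k,l<M}c_{kl}(\beta)z^kw^l,$$
where the $c_{kl}$ are real polynomials of degree at most $2M$.

Interpret $z$ as left multiplication by $Z$ and $w$ as right multiplication by $Z^T$, and apply this identity to $FGF^T$. With $T=a^*(\beta Z)F$, Lemma B2(ii) yields $G=G_0+E_0$, where
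$$G_0=T^{-1}\mathcal U_1\mathcal U_2^TT^{-T},\qquad E_0=\beta^Ma^*(\beta Z)^{-1}p(Z)\,G\,p(Z)^Ta^*(\beta Z)^{-T}\succeq0 .$$
Here $\mathcal U_1$ has the blocks $Z^kU_1$, and $\mathcal U_2$ has the blocks $\sum_lc_{kl}(\beta)Z^lU_2$, for $0\le k<M$. Both have $4M$ columns and are polynomial in $t$ of degree at most $CM$.

Every column of $p(Z)\Phi$ has norm at most $\delta$. Moreover,
$$\|a^*(\beta Z)^{-1}\|\le\tau^m,\qquad\sum_{k,l}|P_{kl}|\le\Big(\sum_k\sqrt{P_{kk}}\Big)^2\le4\tau^2c\beta .$$
With (B.5), this gives
$${\rm Tr}\,E_0\le4\tau^{2m+2}\beta^q\,c\beta^{m+1}\delta^2\le\tau^{Cm}e^{-q/\tau}.$$

*Step 3: removing the inverse filter.* The matrix $T$ is a product of $m+3$ factors $I-yZ$ with $|y|\le1-1/\tau$. Taking products over the same values of $y$, define
$$\tilde T=\prod_y\sum_{k=0}^{q-1}(yZ)^k,\qquad J=\tilde TT=\prod_y(I-y^qZ^q).$$
Both are real polynomials in $t$ of degree at most $Cmq$. Choose $q=\lceil C'\tau(m\log\tau+j)\rceil$ with a large absolute constant $C'$. Then $\|J-I\|$ and ${\rm Tr}\,E_0$ are at most $\epsilon=\tau^{Cm}e^{-q/\tau}$. By taking $C'$ large, we can make $\epsilon\sqrt M$ an arbitrarily small multiple of $2^{-j}/m$.

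Put
$$\tilde G=JG_0J^T=\tilde T\mathcal U_1\mathcal U_2^T\tilde T^T,\qquad\tilde H=I-(I+\tilde G)^{-1},\qquad\tilde b=J^T(I-\tilde H)J\mu .$$
We have
$$I+\tilde G=J(I+G+E_1)J^T,\qquad E_1=(J^TJ)^{-1}-I-E_0,\qquad\|E_1\|\le C\epsilon.\tag{B.6}$$
So $I+\tilde G$ is invertible. By the matrix inversion lemma,
$$\tilde H=\tilde T\mathcal U_1\big(I_{4M}+\mathcal U_2^T\tilde T^T\tilde T\mathcal U_1\big)^{-1}\mathcal U_2^T\tilde T^T .$$
Thus $(\tilde b,\tilde H)$ is rational of degree at most $CM^3\le(\tau m(j+1))^C$. Its denominator is $\det(I+\tilde G)\ne0$.

*Step 4: the errors.* By (B.6), $\tilde b=(I+G+E_1)^{-1}\mu$. Hence
$$\tilde b-b=-(I+G+E_1)^{-1}E_1b,\qquad\|\tilde b-b\|\le C\epsilon\|b\|\le C\epsilon\sqrt m .$$
This bound involves the bias $b$, and not $\mu$.

Let $H_0=I-(I+G_0)^{-1}$. The resolvent identity gives $\|H_0-H\|_F\le C\|E_0\|_F\le C\epsilon$. By (B.6), $\|\tilde H-H\|\le C\epsilon$, and so $\|\tilde H-H_0\|\le C\epsilon$. Both $\tilde H$ and $H_0$ have rank at most $4M$. Therefore $\|\tilde H-H_0\|_F\le C\epsilon\sqrt M$. The choice of $q$ completes the proof. ∎
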